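\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\dex}{d_{\rm exch}}
\newcommand{\KL}{D_{KL}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\im}{\mathrm i}

\title{Balanced Nearest-Neighbor Sampling: Conditional Independence Tests Asymptotically Valid for Every Statistic at Total Smoothness Above $d/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest-neighbor sampling gives a model-free version of the conditional randomization test of $X\ci Y|Z$. Its errors are small for each observation, but they accumulate over the sample. We show that they can be cancelled by editing a vanishing fraction of the observed data before the test is run. Let $Z$ have any distribution on $[0,1]^d$, with $d\ge2$ fixed, and let $X$ and $Y$ take values in standard Borel spaces. Suppose that their conditional laws are H\"older functions of $z$, in a $\chi^2$ sense, of orders $s$ and $t$. Our sampler replaces or erases at most $n/\log n$ of the $n$ values of $X$ and then permutes among near neighbors. It fits no model and uses no additional data. If $s>d/2$, the excess type I error tends to zero uniformly over all test statistics, with no condition on $Y$. If $Y$ is edited too and the pairs $(X,Y)$ are shuffled locally, then $s+t>d/2$ suffices. For sums of bounded scores that are H\"older in $z$, the local power equals that of an oracle who knows both conditional laws. For real-valued $X$ and $Y$, we prove that both thresholds are necessary for producing nontrivial, asymptotically exchangeable copies with $o(n)$ edits. When only $X$ is edited, in a fraction $\varepsilon\le1/\log n$ of its entries, the minimax distance to exchangeability has exact order $\min\{1,\,n^{1/2-s/d}(\varepsilon+n^{-1/d})^{-(s-1)_+}\}$.
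\end{abstract}

\section{Introduction}

Conditional independence testing (CIT) is a basic step in causal discovery and variable selection. We observe $n$ i.i.d.\ rows $(X_i,Y_i,Z_i)$, collected in vectors $\bm X,\bm Y,\bm Z$. The variables $X$ and $Y$ take values in standard Borel spaces, and $Z\in[0,1]^d$ with $d\ge2$ fixed. The problem is to test
\[
H_0:X\ci Y|Z\quad\mbox{versus}\quad H_1:X\not\!\ci Y|Z .
\]
Write $P_z$ and $Q_z$ for the laws of $X$ and $Y$ given $Z=z$. No valid test has power unless these laws are restricted in some way \citep{shah}.

The conditional randomization test (CRT) of \citet{candes} takes $P_z$ as known. It belongs to a family of tests that turn the data into an output $(\bm X^{(0)},\bm X^{(1)},\ldots,\bm X^{(M)},\bm Y',\bm Z')$ and report
\begin{equation}\label{pval}
p=\frac{1+\sum_{j=1}^M I\{T(\bm X^{(j)},\bm Y',\bm Z')\ge T(\bm X^{(0)},\bm Y',\bm Z')\}}{1+M}.
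\end{equation}
In the CRT, $(\bm X^{(0)},\bm Y',\bm Z')$ is the observed data set and the copies $\bm X^{(j)}$ are drawn from the laws $P_{Z_i}$. The appeal of the method is that the statistic $T$ is arbitrary. It may, for instance, be computed by a neural network whose behavior is not understood. Following \citet{acss}, let $\dex$ be the total variation distance from the law of the output to the set of laws that are invariant under permutations of the $M+1$ vectors $\bm X^{(j)}$. Then
\begin{equation}\label{level}
P(p\le\alpha)\le\alpha+\dex\qquad\mbox{for every $T$ and every $\alpha\in(0,1)$.}
\end{equation}

Since $P_z$ is seldom known, one would like to keep (\ref{level}) without it. An estimate of $P_z$ can be substituted, but the resulting bound requires accuracy for all $n$ rows jointly \citep{berrett}. This has led to the use of external or unlabeled data \citep{crtstar} and of parametric models \citep{acss}. \citet{li} proposed a model-free alternative, related to those of \citet{sen} and \citet{runge}: copy the value of $X$ from the nearest neighbor in $Z$. They proved that the error of one sampled value tends to zero, and concluded that the excess type I error does too. This last step does not follow from their bound, which involves the joint law of all sampled values. For example, let $Z$ be standard normal in $\mathbb R^d$ and let $X$ be its first coordinate plus standard normal noise. The true and sampled mean vectors are at squared distance at least of order $n^{1-2/d}$, so their bound becomes trivial when $d\ge3$.

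The closest rigorous results concern local permutations. For statistics that depend on $Z$ only through bins of width $b$, \citet{kim} bound the excess type I error by a quantity of order at best $\sqrt n\,b^2$. For a design with bounded density, most points have a partner only if $b$ is at least of order $n^{-1/d}$. The bound then vanishes only for $d\le3$, and it gains nothing from smoothness beyond Lipschitz continuity. \citet{chen} extend the analysis to data-adaptive bins, and \citet{jin} shows that randomization tests after optimal matching can fail at $d=4$. In higher dimensions one can correct the bias of a particular statistic \citep{shah,niu,ai,mixcit}, but the freedom to choose $T$ is then lost.

The difficulty is one of positivity. Nearest-neighbor estimators exploit higher smoothness through regression corrections or negative weights \citep{abadie,samworth}, and a sampler cannot use negative probabilities. Indeed, no distribution on the other sample points has the same first two moments as the point mass at $Z_i$. Our solution is to randomize the observed data as well. To see how, take two rows located at $0$ and $h$ on a line, and two spare rows, called donors, at $\pm R$ with $R\gg h$. With probability $\eta=h/(2R+h)$, replace the $X$ at $0$ by the one at $R$. Independently and with the same probability, replace the $X$ at $h$ by the one at $-R$. Both values now come from the same mean location. If $P_z$ is linear in $z$, they are exactly exchangeable, although each was changed only with small probability. We call such a replacement, or the erasure of a value, an \emph{edit}.

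Our contributions are as follows. Smoothness is meant in the sense of Assumption 1 below, with order $s$ for $P_z$ and order $t$ for $Q_z$.

First, we construct edits that balance all moments up to any fixed degree, for every configuration of the points $Z_i$. With at most $n/\log n$ edits, they give $\dex\to0$ whenever $s>d/2$. Nothing is assumed about the law of $Z$, about $Y$, or about smoothness in $x$.

Second, a doubly robust version, which also edits $Y$ and shuffles the pairs $(X,Y)$ among near neighbors, needs only $s+t>d/2$ (Theorem \ref{valid} and Corollary \ref{default}). This is the threshold for root-$n$ estimation of a single functional, the expected conditional covariance \citep{robins08,robins09}. Validity for all statistics at once therefore costs no further smoothness.

Third, for sums of bounded scores that are H\"older in $z$, the edits cost no local asymptotic power. With the appropriate score, the test attains the Neyman--Pearson envelope (Theorem \ref{power}).

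Fourth, for real-valued $X$ and $Y$, no scheme that makes $o(n)$ edits and produces nontrivial copies can achieve $\dex\to0$ at or below these thresholds. For schemes that edit a fraction $\varepsilon\le1/\log n$ of $\bm X$ alone, we find the minimax order of $\dex$ (Theorem \ref{optimal}). When $s>d/2$, it tends to zero if and only if
\begin{equation}\label{editrate}
\varepsilon\,n^{(2s-d)/\{2d(s-1)\}}\to\infty .
\end{equation}

Several ingredients come from elsewhere. Correcting a close pair by polynomials fitted at a coarser scale is the two-scale idea used for variance estimation by \citet{dobriban} and \citet{aronow}. Our donor sets are Fekete points, also known as barycentric spanners \citep{awerbuch}, and we combine them by the classical centerpoint argument. \citet{kim} observed that the errors in $X$ and $Y$ multiply within a bin. To our knowledge, the use of edits to restore exchangeability, and the bounds on how many are needed, are new.

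\section{Balanced Nearest-Neighbor Sampling}

This section constructs the edits and shows that the edited values are nearly independent and nearly identically distributed within small blocks of neighbors.

\subsection{The Sampling Algorithm}

Throughout, $\|\cdot\|$ is the maximum norm and $n\ge3$. The tuning parameters are a degree $\ell\ge1$, a block size $k\ge2$ and an edit fraction $\varepsilon$. Let $\Pi$ be the space of polynomials on $\mathbb R^d$ of degree at most $\ell$, and let $D=\dim\Pi$. Put
\[
\eta=\frac{\varepsilon}{14D^2},\qquad C_1=(33\ell D^3)^d,\qquad m=\lceil C_1k^2\eta^{-d}\rceil,\qquad J=\lceil6\eta m\rceil,\qquad h=(k^3/n)^{1/d}.
\]
Fix a radius $R_0\in(0,1]$, to be used in Assumption 1, and suppose that
\begin{equation}\label{range}
C_0h\le\varepsilon\le1/\log n,\qquad C_0:=28D^2(2C_1)^{1/d}/R_0 .
\end{equation}

Partition $[0,1]^d$ into cubes of side $R=1/\lfloor(n/(km))^{1/d}\rfloor$. By (\ref{range}),
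\begin{equation}\label{side}
R\le R_0C_0h/\varepsilon\le R_0 .
\end{equation}
Within each cube, form as many disjoint \emph{groups} of exactly $m$ rows as possible. At most $mR^{-d}\le n/k$ rows are left over. They become \emph{singletons}, which are never edited or permuted. All arbitrary choices, here and below, are made by fixed measurable rules that do not use $\bm X$ or $\bm Y$.

For a probability distribution $\kappa$ on rows, write $\kappa(q)=\sum_a\kappa\{a\}q(Z_a)$ and $\kappa P=\sum_a\kappa\{a\}P_{Z_a}$. The next lemma is deterministic and holds for any locations, including repeated ones.

\begin{lem}\label{geometry}
Each group can be partitioned into nonempty donor sets $S_1,\ldots,S_{DJ}$ of size at most $D$, blocks of size $k$, and at most $m/k$ singletons, with the following properties. Let $c_r$ be the uniform distribution on $S_r$, and let $z_B$ be the location of the first row of block $B$.
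\begin{enumerate}
\item[(a)] $\|Z_i-z_B\|\le\eta R$ for all $i\in B$.
\item[(b)] For every $r$ and every $i\in B$, there is a probability distribution $\kappa_{r,i}$ on $S_r$ such that
\[
(1-\eta)q(Z_i)+\eta\,\kappa_{r,i}(q)=(1-\eta)q(z_B)+\eta\,c_r(q)\qquad\mbox{for all }q\in\Pi .
\]
\item[(c)] Regard the $c_r$ as linear functionals on $\Pi$. There is a functional $c$ that lies in the convex hull of $\{c_r:r\in U\}$ for every $U\subset\{1,\ldots,DJ\}$ that omits fewer than $J$ indices.
\end{enumerate}
\end{lem}

\begin{proof}
Every nonempty set $A$ of rows contains a set $S$, with $1\le|S|\le D$, for which there are polynomials $\lambda_a\in\Pi$, $a\in S$, satisfying
\begin{equation}\label{fekete}
q(Z_i)=\sum_{a\in S}\lambda_a(Z_i)q(Z_a),\qquad|\lambda_a(Z_i)|\le1\qquad(q\in\Pi,\ i\in A).
\end{equation}
To see this, take a basis of the restrictions of $\Pi$ to $A$, choose $S$ to maximize the absolute determinant of the square evaluation matrix, and apply Cramer's rule. The case $q=1$ gives $\sum_a\lambda_a(Z_i)=1$.

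Starting from the whole group, choose such a set and remove it, and do this $DJ$ times. This gives the sets $S_r$ and polynomials $\lambda_{r,a}$. Since $J\le7\eta m$, at most $D^2J\le\varepsilon m/2$ rows are removed. Let $A$ be the set of remaining rows. Then (\ref{fekete}) holds on $A$ for every $S_r$. Choose one more such set $S_*\subset A$, with polynomials $\lambda_{*,a}$, and do not remove it.

Consider the polynomials $\lambda_{*,a}$ together with the $d$ coordinate functions, the latter rescaled so that the cube becomes $[0,1]^d$. These are at most $2D$ elements of $\Pi$, all bounded by one on $A$. Cut $[-1,1]$ by a grid of mesh $\eta/D^2$ that avoids their values on $A$. Put two rows in the same class if each of these polynomials takes values in the same grid interval at both rows. A class is determined by the signs of $N\le6D^3/\eta$ polynomials of degree at most $\ell$. By Theorem 3 of \citet{warren}, $N\ge d$ such polynomials in $d$ variables realize at most $(4e\ell N/d)^d$ sign vectors in $\{-1,1\}^N$. Hence there are at most $C_1\eta^{-d}$ classes. Split each class into blocks of size $k$. This leaves at most $kC_1\eta^{-d}\le m/k$ singletons. The coordinate functions give (a).

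For $i\in B$, apply (\ref{fekete}) for $S_*$ to the polynomial $\lambda_{r,a}$, which is bounded by one on $A$. We obtain $|\lambda_{r,a}(z_B)-\lambda_{r,a}(Z_i)|\le\eta/D$. Therefore the numbers
\[
\kappa_{r,i}\{a\}=\frac1{|S_r|}+\frac{1-\eta}{\eta}\big\{\lambda_{r,a}(z_B)-\lambda_{r,a}(Z_i)\big\},\qquad a\in S_r,
\]
are nonnegative and sum to one. Now (\ref{fekete}) for $S_r$ gives (b).

Since $c_r(1)=1$, the $c_r$ lie in an affine space of dimension $D-1$. Any $D$ of the sets $U$ in (c) omit fewer than $DJ$ indices in total, so the corresponding convex hulls share some $c_r$. Helly's theorem gives (c).
\end{proof}

Algorithm \ref{edit} performs the edits, with $*$ denoting an erased entry. Property (c) is what allows donors to be used without replacement. Whichever donor sets have been spent, the remaining ones can reproduce the same moments.

\begin{algorithm}[tb]
\caption{Balancing edits (Edit$(\bm X,\bm Z)$)}
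\label{edit}
\textbf{Input}: $\bm X$, $\bm Z$ and the parameters $\ell,k,\varepsilon$.\\
\textbf{Output}: An edited vector $\widetilde{\bm X}$.
\begin{algorithmic}[1]
\STATE Form the groups and partition each of them by Lemma \ref{geometry}.
\STATE Set $\widetilde X_i=*$ for donors and $\widetilde X_i=X_i$ for all other rows.
\FOR{each group}
\STATE Let $U=\{1,\ldots,DJ\}$.
\FOR{each row $i$ in a block of this group, in a fixed order}
\STATE Toss a coin that lands heads with probability $\eta$.
\IF{it lands heads and fewer than $J$ indices have been removed from $U$}
\STATE Choose a distribution $\gamma$ on $U$ with $\sum_{r\in U}\gamma_rc_r=c$ on $\Pi$.
\STATE Draw $r\sim\gamma$ and then $a\sim\kappa_{r,i}$. Set $\widetilde X_i=X_a$ and remove $r$ from $U$.
\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{return} $\widetilde{\bm X}$
\end{algorithmic}
\end{algorithm}

Each group has at most $D^2J$ erasures and $J$ replacements, and $(D^2+2)J\le\varepsilon m$. Thus at most $\varepsilon n$ rows are edited, even if the algorithm is applied to both $\bm X$ and $\bm Y$. At least $(1-2/k-\varepsilon/2)n$ rows lie in blocks, and each block has diameter $O(h)$.

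\subsection{Theoretical Results}

Fix $L>0$. Call a function on a box $(s,L)$-H\"older if it has partial derivatives up to order $\lceil s\rceil-1$, those of positive order are bounded by $L$, and those of order $\lceil s\rceil-1$ satisfy a H\"older condition with exponent $s-\lceil s\rceil+1$ and constant $L$.

\medskip
\noindent\textbf{Assumption 1} (written $P\in\cH(s)$). For every $z_0\in[0,1]^d$ and every bounded measurable $\varphi$ with $\int\varphi^2dP_{z_0}\le1$, the regression function $z\mapsto\int\varphi\,dP_z$ is $(s,L)$-H\"older on $\{z\in[0,1]^d:\|z-z_0\|\le R_0\}$.
\medskip

For $s=1$ this is a $\chi^2$ analogue of the bound on Fisher information assumed by \citet{sen} and \citet{li}. For any $s$, it holds with a suitable $L$ if $P_z$ has a density with respect to a probability measure that is bounded below and is $s$-H\"older in $z$, uniformly in $x$. It also holds for $P_z=N(f(z),1)$ with $f$ an $s$-H\"older function. Below, $C$ denotes constants that depend only on $d,\ell,s,t,L$ and $R_0$.

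\begin{lem}\label{moments}
Let $P\in\cH(s)$ with $s\le\ell+1$. Let $\kappa$ and $\kappa'$ be distributions on the rows of one cube that agree on $\Pi$. For any $z_0$ in that cube,
\[
\chi^2(\kappa P\,\|\,\kappa'P)^{1/2}\le C\sum_a(\kappa\{a\}+\kappa'\{a\})\|Z_a-z_0\|^s .
\]
\end{lem}

\begin{proof}
The left side is the supremum of $|\kappa(f)-\kappa'(f)|$ over functions $f(z)=\int\varphi\,dP_z$ with $\varphi$ bounded and $\int\varphi^2d(\kappa'P)\le1$. For such a $\varphi$, some row $a$ of the cube has $\int\varphi^2dP_{Z_a}\le1$. By (\ref{side}), $f$ is then $(s,L)$-H\"older on the cube. Its Taylor polynomial at $z_0$ of degree $\lceil s\rceil-1$ belongs to $\Pi$ and cancels. The remainder at $z$ is at most $C\|z-z_0\|^s$.
\end{proof}

Let $\Gamma_G$ be the set of permutations that act within the blocks of group $G$, and let $\Gamma=\prod_G\Gamma_G$. Define
\[
\delta_s=h^s\varepsilon^{-(s-1)_+}.
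\]

\begin{lem}\label{sampler}
Assume (\ref{range}) and $P\in\cH(s)$ with $s\le\ell+1$, and condition on $\bm Z$. The output $\widetilde{\bm X}$ can be coupled with a vector $\bm X^*$ so that $P(\widetilde{\bm X}\ne\bm X^*)\le n^{-\ell-1}$ and the following hold. The singleton entries of $\bm X^*$ and its vectors of block entries in the different groups are mutually independent. The law $\mu_G$ of the block entries in group $G$ satisfies
\[
\KL(\mu_G\|\nu_G)\le Cm\delta_s^2
\]
for some $\Gamma_G$-invariant law $\nu_G$.
\end{lem}

\begin{proof}
Fix a group, and a distribution $\kappa_0$ on its donors that equals $c$ on $\Pi$. For a block $B$, let $\kappa_B$ put mass $1-\eta$ on the first row of $B$ and distribute the remaining mass according to $\kappa_0$. Let $\nu_G$ make the block entries independent, with law $\kappa_BP$ in block $B$. This law is invariant.

Define $\bm X^*$ by Algorithm \ref{edit}, with one change: after $J$ donor sets of a group have been used, each later entry in a block $B$ of that group is drawn independently from $\kappa_BP$. The two vectors differ only if some group has at least $J$ heads. Since $d\ge2$ and $\eta\le1/\log n$, we have $J\ge6C_1k^2\eta^{1-d}\ge24C_1\log n$. The probability of a difference is therefore at most
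\[
n\binom mJ\eta^J\le n(e/6)^J\le n^{-\ell-1}.
\]
The independence claim holds because different groups use disjoint rows and independent randomization.

Consider a row $i\in B$, and condition on all earlier random choices and output values. If $J$ sets have been used, $X_i^*$ has law exactly $\kappa_BP$. Otherwise, let $\kappa$ be the conditional distribution of the row that supplies $X_i^*$. That row has supplied no earlier output, and its selection does not depend on $\bm X$. Hence $X_i^*$ has conditional law $\kappa P$. By Lemma \ref{geometry}(b),(c),
\[
\kappa(q)=(1-\eta)q(Z_i)+\eta\sum_r\gamma_r\kappa_{r,i}(q)=(1-\eta)q(z_B)+\eta\,c(q)=\kappa_B(q)\qquad(q\in\Pi).
\]
Lemma \ref{moments} with $z_0=z_B$, Lemma \ref{geometry}(a) and (\ref{side}) now give
\[
\chi^2(\kappa P\|\kappa_BP)^{1/2}\le C\{(\eta R)^s+2\eta R^s\}\le C\delta_s .
\]
We have $\KL\le\chi^2$. By convexity, the bound on $\KL$ persists when we condition on the earlier output values alone. The chain rule completes the proof.
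\end{proof}

\section{Balanced Nearest-Neighbor Sampling Based CIT}

We now turn the sampler into a test and bound its type I error.

\subsection{The Proposed CIT Approach}

Algorithm \ref{test} has two versions. The \emph{single} version edits only $\bm X$. Like the CRT, it needs no assumption on $Y$, and every unedited row reaches the statistic exactly as it was observed. The \emph{double} version edits both variables and then shuffles the pairs within blocks. A pair is thereby attached to a value of $Z$ at distance $O(h)$ from its own. In both versions the statistic may depend on $\bm Z$, and hence on the blocks, in any way. It may simply ignore the erased rows.

\begin{algorithm}[tb]
\caption{Balanced nearest-neighbor conditional independence test}
\label{test}
\textbf{Input}: Data $(\bm X,\bm Y,\bm Z)$ and a statistic $T$.\\
\textbf{Parameter}: $\ell,k,\varepsilon$; the number of copies $M$; the level $\alpha$.\\
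\textbf{Output}: A decision on $H_0$.
\begin{algorithmic}[1]
\STATE Let $\widetilde{\bm X}={\rm Edit}(\bm X,\bm Z)$. Draw $\pi_0,\ldots,\pi_M$ independently and uniformly from $\Gamma$.
\STATE Single version: set $(\bm X^{(0)},\bm Y')=(\widetilde{\bm X},\bm Y)$.
\STATE Double version: let $\widetilde{\bm Y}={\rm Edit}(\bm Y,\bm Z)$, with independent randomization, and set $(\bm X^{(0)},\bm Y')=(\widetilde{\bm X}\circ\pi_0,\widetilde{\bm Y}\circ\pi_0)$.
\STATE Set $\bm Z'=\bm Z$ and $\bm X^{(j)}=\bm X^{(0)}\circ\pi_j$ for $j=1,\ldots,M$.
\STATE Compute $p$ by (\ref{pval}), and reject $H_0$ if $p\le\alpha$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}

For the double version we need to know that two departures from invariance multiply. Let $\Delta(\mu,\nu)=\int(d\mu-d\nu)^2/(d\mu+d\nu)$ and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We use the standard relations $d_{TV}^2\le H^2\le\Delta\le2H^2\le2\KL$.

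\begin{lem}\label{product}
Let a finite group act on two measurable spaces carrying laws $\mu$ and $\mu'$. Write $E_\pi$ for the average over the group, and put $\bar\mu=E_\pi\pi\mu$ and $\bar\mu'=E_\pi\pi\mu'$. Then
\[
\Delta\big(E_\pi(\pi\mu\otimes\pi\mu'),\ \bar\mu\otimes\bar\mu'\big)\le3\,\Delta(\mu,\bar\mu)\,\Delta(\mu',\bar\mu').
\]
\end{lem}

\begin{proof}
Write $d(\pi\mu)/d\bar\mu=1+a_\pi(x)$ and $d(\pi\mu')/d\bar\mu'=1+b_\pi(y)$, so that $E_\pi a_\pi=E_\pi b_\pi=0$. The mixture has density $1+f$ with respect to $\bar\mu\otimes\bar\mu'$, where $f=E_\pi a_\pi b_\pi\ge-1$. By Cauchy--Schwarz,
\[
f^2\le E_\pi\Big[\frac{a_\pi^2}{2+a_\pi}\,\frac{b_\pi^2}{2+b_\pi}\Big]\;E_\pi[(2+a_\pi)(2+b_\pi)] .
\]
The last factor equals $4+f\le3(2+f)$. Divide by $2+f$, integrate, and note that $\Delta(\pi\mu,\bar\mu)$ and $\Delta(\pi\mu',\bar\mu')$ do not depend on $\pi$.
\end{proof}

\begin{thm}\label{valid}
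Assume $H_0$ and (\ref{range}), and let $0<s,t\le\ell+1$. The following bounds hold for every $M\ge1$ and every law of $Z$ on $[0,1]^d$, and also conditionally on $\bm Z$.
\begin{enumerate}
\item[(a)] If $P\in\cH(s)$, the single version satisfies $\dex\le C\sqrt n\,\delta_s$.
\item[(b)] If $P\in\cH(s)$ and $Q\in\cH(t)$, the double version satisfies $\dex\le Ck\varepsilon^{-d/2}\sqrt n\,\delta_s\delta_t$.
\end{enumerate}
\end{thm}

\begin{proof}
Condition on $\bm Z$. If the law of $\bm X^{(0)}$ given $\bm Y'$ were $\Gamma$-invariant, then $\bm X^{(0)},\ldots,\bm X^{(M)}$ would be exchangeable given $\bm Y'$. It thus suffices to bound the total variation distance from the law of $(\bm X^{(0)},\bm Y')$ to a law with this property. Since $\delta_s,\delta_t\ge n^{-(\ell+1)/2}$, the coupling error in Lemma \ref{sampler} can be absorbed into both bounds. We may therefore replace $\widetilde{\bm X}$ by $\bm X^*$, and $\widetilde{\bm Y}$ by its counterpart $\bm Y^*$. There are at most $n/m$ groups.

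(a) Under $H_0$, $\bm X^*$ is independent of $\bm Y$. By Lemma \ref{sampler}, $\KL(\bigotimes_G\mu_G\|\bigotimes_G\nu_G)\le Cn\delta_s^2$, which gives the claim.

(b) Under $H_0$, $\bm X^*$ and $\bm Y^*$ are independent. Let $\mu_G$ and $\mu_G'$ be their laws on the blocks of $G$. Averaging over $\Gamma_G$ fixes $\nu_G$ and does not increase $H$. Hence $H(\mu_G,\bar\mu_G)\le2H(\mu_G,\nu_G)$, so $\Delta(\mu_G,\bar\mu_G)\le Cm\delta_s^2$. In the same way, $\Delta(\mu'_G,\bar\mu'_G)\le Cm\delta_t^2$.

After the common shuffle $\pi_0$, the groups are still independent, and group $G$ has law $E_\pi(\pi\mu_G\otimes\pi\mu_G')$. By Lemma \ref{product}, its squared Hellinger distance to $\bar\mu_G\otimes\bar\mu_G'$ is at most $Cm^2\delta_s^2\delta_t^2$. The latter law has the required invariance. Since $H^2$ is subadditive over products, the total variation distance is at most $C\sqrt{nm}\,\delta_s\delta_t$. Finally, $\sqrt m\le Ck\varepsilon^{-d/2}$.
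\end{proof}

The smoothness need not be known. We call
\[
\ell=\lfloor d/2\rfloor,\qquad k=\lceil\log n\rceil,\qquad\varepsilon=1/\log n
\]
the \emph{default tuning}. It satisfies (\ref{range}) for all large $n$.

\begin{cor}\label{default}
Use the default tuning. Then $\dex\to0$, and hence $P(p\le\alpha)\le\alpha+o(1)$ uniformly in $T$, $M$ and $\alpha$, in each of the following cases:
\begin{enumerate}
\item[(a)] for the single version, uniformly over null laws with $P\in\cH(s)$, if $s>d/2$;
\item[(b)] for the double version, uniformly over null laws with $P\in\cH(s)$ and $Q\in\cH(t)$, if $s,t>0$ and $s+t>d/2$.
\end{enumerate}
\end{cor}

\begin{proof}
An order of smoothness above $\ell+1$ may be lowered to $\ell+1$ at the cost of a constant factor in $L$. As $\ell+1>d/2$, this preserves the hypotheses. The bounds of Theorem \ref{valid} are then $n^{1/2-s/d}$ and $n^{1/2-(s+t)/d}$, up to powers of $\log n$.
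\end{proof}

\section{Performance Evaluation}

We evaluate the test against two theoretical benchmarks: an oracle who knows the conditional laws, and all other schemes with the same number of edits. Theorems \ref{power} and \ref{optimal} are proved in the Supplementary Materials.

\subsection{Power}

The first result describes the data that an arbitrary statistic receives, whether or not $H_0$ holds. Asymptotically, the edits act as independent contamination at a vanishing rate.

\begin{prop}\label{contamination}
Let $P\in\cH(s)$ with $s>d/2$, and use the single version with the default tuning. Given $\bm Z$, the law of the non-erased pairs $(\widetilde X_i,Y_i)$ is within $o(1)$ in total variation of a product law. Under this product law, a singleton has its true law $P_{X,Y|Z_i}$, and a block row has law $(1-\eta)P_{X,Y|Z_i}+\eta\,F_i\otimes Q_{Z_i}$ for some distribution $F_i$.
\end{prop}

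\begin{proof}
As before, assume $s\le\ell+1$. Let $\kappa_i$ be the distribution of the donor for row $i$ when no donor set has been used, and put $F_i=\kappa_iP$. Given the past, and as long as fewer than $J$ sets have been used, row $i$ has the stated law with $F_i$ replaced by $\kappa P$, where $\kappa$ is the current donor distribution. By Lemma \ref{geometry}(b),(c), $\kappa$ agrees with $\kappa_i$ on $\Pi$. By convexity and Lemma \ref{moments}, the divergence $\KL$ between the two row laws is at most $C\eta R^{2s}$. The coupling and chain rule in the proof of Lemma \ref{sampler} give the total variation bound $C\sqrt{n\eta}\,R^s+n^{-\ell-1}\to0$.
\end{proof}

For linear statistics we can compute the power exactly. Fix a null law $P^0$ with conditional laws $P_z$ and $Q_z$. For a bounded score $w(x,y,z)$, define its doubly centered version
\[
w^\circ=w-\int w\,dP_z-\int w\,dQ_z+\iint w\,dP_z\,dQ_z .
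\]
Computing $w^\circ$ requires both conditional laws. Our test uses only $w$.

\begin{thm}\label{power}
Let $P\in\cH(s)$ and $Q\in\cH(t)$ with $s,t>0$. Use the default tuning with $M\to\infty$, and either the single version with $s>d/2$ or the double version with $s+t>d/2$. Let $T$ be the sum of $w$ over the non-erased rows. Assume that $w$ is bounded and is H\"older of some positive order in $z$, uniformly in $(x,y)$, and that $\sigma^2=E_{P^0}[(w^\circ)^2]>0$. Let the data have density $1+\theta/\sqrt n$ with respect to $P^0$, where $\theta$ is bounded and $E_{P^0}\theta=0$. Then
\[
P(p\le\alpha)\to\Phi\Big(\frac{E_{P^0}[w^\circ\theta]}{\sigma}-\Phi^{-1}(1-\alpha)\Big).
\]
\end{thm}

This is the limiting power of the oracle test based on $\sum_iw^\circ(X_i,Y_i,Z_i)$. Suppose that $\theta=\theta^\circ\ne0$, so that the alternative changes the dependence but not the laws of $(X,Z)$ and $(Y,Z)$, and that $\theta$ is H\"older in $z$. The choice $w=\theta$ then gives $\Phi((E_{P^0}\theta^2)^{1/2}-\Phi^{-1}(1-\alpha))$, the limiting power of the Neyman--Pearson test of $P^0$ against this alternative. No level-$\alpha$ test does better, including the CRT with the true $P_z$.

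\subsection{Optimality}

Consider any randomized map from $(\bm X,\bm Y,\bm Z)$ to $(\bm X^{(0)},\ldots,\bm X^{(M)},\bm Y',\bm Z')$. It may inspect all the data, erase entries, and generate values that were not observed. To exclude copies that merely repeat $\bm X^{(0)}$, we require that, for every input whose values $X_i$ are distinct,
\begin{equation}\label{move}
E\,\#\{i:X_i^{(1)}\ne X_i^{(0)}\}\ge n/4 .
\end{equation}
Such a map is a \emph{single $\varepsilon$-scheme} if $(\bm Y',\bm Z')=(\bm Y,\bm Z)$ and $\bm X^{(0)}$ differs from $\bm X$ in at most $\varepsilon n$ entries. It is a \emph{double $\varepsilon$-scheme} if, after reordering the output rows, $(\bm X^{(0)},\bm Y')$ differs from $(\bm X,\bm Y)$ in at most $\varepsilon n$ rows. In the double case, $\bm Z'$ is unrestricted. The two versions of Algorithm \ref{test} are schemes of these two kinds when $k\ge8$ and $\varepsilon\le1/2$.

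Let $\mathcal R_1(n,\varepsilon)$ be the infimum, over single $\varepsilon$-schemes, of the supremum of $\dex$ over null laws with $P\in\cH(s)$. Define $\mathcal R_2(n,\varepsilon)$ in the same way for double $\varepsilon$-schemes and null laws with $P\in\cH(s)$ and $Q\in\cH(t)$.

\begin{thm}\label{optimal}
Let $X$ and $Y$ take values in $[0,1)$, and let $d\ge2$, $s,t>0$ and $M\ge1$. The following hold for all large $n$, with constants depending only on $d,s,t,L$ and $R_0$.
\begin{enumerate}
\item[(a)] For $0\le\varepsilon\le1/\log n$,
\[
\mathcal R_1(n,\varepsilon)\asymp\min\Big\{1,\ n^{1/2-s/d}\big(\varepsilon+n^{-1/d}\big)^{-(s-1)_+}\Big\}.
\]
The lower bound holds for all $\varepsilon\le10^{-7}$.
\item[(b)] If $s+t\le d/2$ and $\varepsilon\le10^{-7}$, then $\mathcal R_2(n,\varepsilon)$ is bounded away from zero.
\end{enumerate}
Both lower bounds hold even if $Z$ is uniform and the conditional densities lie in $[1/2,3/2]$.
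\end{thm}

Together with Corollary \ref{default}, the theorem shows that $o(n)$ edits can give $\dex\to0$ exactly when $s>d/2$ for single schemes, and exactly when $s+t>d/2$ for double schemes. For $s>d/2$, part (a) gives the criterion (\ref{editrate}). Setting $\varepsilon=0$ shows that a single scheme without edits fails in every dimension $d\ge2$, however large $s$ is.

\section{Conclusion}

In any fixed dimension, nearest-neighbor sampling can keep the main advantage of the CRT, namely validity for an arbitrary statistic, in the asymptotic sense. It suffices to have total smoothness above $d/2$ and to edit a vanishing fraction of the data. For the linear statistics of Theorem \ref{power}, no local power is lost.

The results have limits. The constants in the construction grow rapidly with $d$, so it shows what is attainable and is not yet a practical algorithm. We have not run simulations. The lower bounds concern the distance to exchangeability and use densities that are rough in $x$. A restricted class of statistics, a finite alphabet or smoothness in $x$ may allow fewer edits. For double schemes we have determined the smoothness threshold but not the optimal number of edits.

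\appendix
\section{Supplementary Materials}

\subsection{Proof of Theorem \ref{power}}

We work under $P^0$ until the last step, and allow constants to depend on $w$. For a block $B$, put
\[
U_B=\sum_{i\in B}w(X_i^{(0)},Y_i',Z_i)-\frac1k\sum_{i,j\in B}w(X_j^{(0)},Y_i',Z_i),\qquad U=n^{-1/2}\sum_BU_B .
\]
Define $U_B^{(j)}$ and $U^{(j)}$ in the same way from $\bm X^{(j)}$. The subtracted term is invariant under $\Gamma$, so (\ref{pval}) compares $U$ with $U^{(1)},\ldots,U^{(M)}$. Let
\[
W=n^{-1/2}\sum_{i=1}^nw^\circ(X_i,Y_i,Z_i),\qquad\sigma^2(z)=\iint(w^\circ)^2dP_z\,dQ_z .
\]

\paragraph{Step 1: one block.}
Let $\cG$ be generated by $\bm Z$, the random choices in the edits, and $\pi_0$. Given $\cG$, all block entries of $\bm X^{(0)}$ and $\bm Y'$ are independent, and each has the conditional law at some point of its own cube. Across a cube, $P_z$ and $Q_z$ vary by at most $\zeta$ in total variation, and $w$ and $w^\circ$ vary by at most $\zeta$ in $z$, where $\zeta=O(n^{-c})$ for some $c>0$. This follows from (\ref{side}), Assumption 1 applied to indicators, and the hypothesis on $w$.

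Replacing each $Z_i$ by $z_B$ changes $U_B$ by $O(k\zeta)$. After this replacement, substituting $w^\circ$ for $w$ changes nothing, because functions of $x$ alone or of $y$ alone cancel. The entries of the block can be coupled with independent draws from $P_{z_B}$ and $Q_{z_B}$, with failure probability $O(k\zeta)$. For such draws, the $k^2$ variables $w^\circ(X_j,Y_i,z_B)$ are centered and uncorrelated, with variance $\sigma^2(z_B)$. Since $|U_B|=O(k)$ and $k^3\zeta\to0$, we obtain, uniformly in $B$,
\begin{align}
E\Big[\Big(U_B-\sum_{i\in B}w^\circ(X_i^{(0)},Y_i',z_B)\Big)^2\,\Big|\,\cG\Big]&=O(1),\label{blockone}\\
E\big[(U_B^{(1)})^2\,\big|\,\cG\big]&=(k-1)\sigma^2(z_B)+o(1).\label{blocktwo}
\end{align}

\paragraph{Step 2: the observed statistic.}
The blocks are independent given $\cG$. Hence the sum over $B$ of the differences in (\ref{blockone}) has conditional variance $O(n/k)$. Next compare $\sum_B\sum_{i\in B}w^\circ(X_i^{(0)},Y_i',z_B)$, which is unaffected by $\pi_0$, with $\sqrt n\,W$. The unedited block rows contribute independent differences of size at most $\zeta$. The other rows contribute two sums, each of $o(n)$ bounded and conditionally independent terms. It follows that ${\rm Var}(U-W|\cG)\to0$ uniformly. As $E(W|\cG)=0$,
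\begin{equation}\label{decomp}
U=W+\beta_n+o_p(1),\qquad\beta_n:=E(U|\cG).
\end{equation}

\paragraph{Step 3: the permutation distribution.}
Given $(\bm X^{(0)},\bm Y',\bm Z)$, the $U_B^{(1)}$ are independent, centered and $O(k)$. Their conditional variances $V_B$ are $O(k^2)$ and are independent given $\cG$. Blocks cover all but $o(n)$ rows. Thus (\ref{blocktwo}), Chebyshev's inequality and the law of large numbers give
\[
n^{-1}\sum_BV_B=n^{-1}\sum_{i=1}^n\sigma^2(Z_i)+o_p(1)=\sigma^2+o_p(1).
\]
By Lindeberg's theorem, the conditional law of $U^{(1)}$ converges in probability to $N(0,\sigma^2)$. Since $M\to\infty$, we get $p=1-\Phi(U/\sigma)+o_p(1)$.

\paragraph{Step 4: the bias vanishes.}
By Corollary \ref{default}, the laws of $U$ and $U^{(1)}$ are within $2\dex\to0$ in total variation. So $U$ converges in law to $N(0,\sigma^2)$. Lindeberg's theorem also gives $E(e^{\im uW}|\cG)\to e^{-u^2\sigma^2/2}$ in probability for every real $u$. Taking characteristic functions in (\ref{decomp}), and using that $\beta_n$ is $\cG$-measurable, we find $Ee^{\im u\beta_n}\to1$. Therefore $\beta_n\to0$ in probability, and
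\[
p=1-\Phi(W/\sigma)+o_p(1).
\]
The alternatives are contiguous to $P^0$, and the test uses the same randomization under both. The last display therefore holds under the alternatives too. There $W$ converges in law to $N(E_{P^0}[w^\circ\theta],\sigma^2)$, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{optimal}}

\paragraph{Upper bound in (a).}
Take $k=8$ and $\ell=\max\{1,\lceil s\rceil-1\}$, so that $h\asymp n^{-1/d}$. If $\varepsilon\ge C_0h$, apply Theorem \ref{valid}(a). Otherwise make no edits. Form blocks of eight rows within cubes of side $1/\lfloor(n/64)^{1/d}\rfloor$, and permute within blocks. At most $n/8$ rows are left over, so (\ref{move}) holds. Assumption 1 gives $\chi^2(P_{Z_i}\|P_{z_B})\le Cn^{-2\min(s,1)/d}$ for $i\in B$. Hence $\dex\le Cn^{1/2-\min(s,1)/d}$, which is the claimed order in this range.

\paragraph{A family of null laws.}
For the lower bounds we hide a smooth trend behind random signs. The scheme cannot see the trend, but a test function that knows the signs can. Fix a scheme and $\varepsilon\le10^{-7}$. Let $Z$ be uniform. For $\rho\in[n^{-1/d}/8,1]$, put $b=n^{-1/d}/(8\rho)\le1$ and
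\[
g(z)=\tfrac13\{2+\cos(\xi^Tz/b+\vartheta)\}\in[\tfrac13,1],
\]
where $\xi$ and $\vartheta$ are independent and uniform on $[-1,1]^d$ and $[0,2\pi]$.

Cut $[0,1)$ into $N$ equal intervals. We will let $N\to\infty$ with $n$ fixed. Let the \emph{label} $\iota(x)\in\{1,\ldots,N\}$ be the index of the interval containing $x$. Let $\psi(x)$ be $1$ on the left half of that interval and $-1$ on the right half. An erased entry has no label. For independent uniform $\omega,\omega'\in\{-1,1\}^N$, let $X$ and $Y$ be independent given $Z=z$, with densities
\[
1+Ag(z)\,\omega_{\iota(x)}\psi(x)\qquad\mbox{and}\qquad1+A'g(z)\,\omega'_{\iota(y)}\psi(y).
\]
Here $A=a_0b^s$ and $0\le A'\le a_0b^t$. Each regression function in Assumption 1 is a constant plus a bounded multiple of $Ag$ or $A'g$. Hence these laws belong to $\cH(s)$ and $\cH(t)$ when the constant $a_0\le1/2$ is small enough.

Let $\mathcal E$ be the event that the labels in $\bm X$ are distinct and the labels in $\bm Y$ are distinct. Its complement has probability at most $n^2/N$. Fix $g$ and average over $\omega$ and $\omega'$. On $\mathcal E$, the data then have density one. Let $E_0$ denote expectation when all the data are independent and uniform, and independent of $(\xi,\vartheta)$. On $\mathcal E$, given $g$, the data and the output of the scheme, the coordinates of $\omega$ and $\omega'$ are independent, with conditional means
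\begin{equation}\label{posterior}
E\,\omega_{\iota(X_i)}=A\,\psi(X_i)g(Z_i),\qquad E\,\omega'_{\iota(Y_i)}=A'\psi(Y_i)g(Z_i).
\end{equation}
Coordinates whose labels do not occur in the data have conditional mean zero.

Write $\bm u=\bm X^{(0)}$, $\bm v=\bm X^{(1)}$ and $\bm y=\bm Y'$. We will construct a function $\Psi$ of the output, depending on $(g,\omega,\omega')$, that changes sign when $\bm u$ and $\bm v$ are interchanged and satisfies $|\Psi|\le10$. It has mean zero under every exchangeable law. Consequently, some member of the family satisfies
\begin{equation}\label{witness}
20\,\dex\ge E\Psi\ge E_0[I(\mathcal E)\bar\Psi]-10n^2/N,
\end{equation}
where $E$ averages over the family and $\bar\Psi$ is the conditional mean computed from (\ref{posterior}).

\paragraph{Good rows.}
For a double scheme, first reorder the output rows to match the input. On $\mathcal E$, call row $i$ \emph{intact} if $(u_i,y_i)=(X_i,Y_i)$, the label of $u_i$ occurs once in $\bm u$, and the label of $y_i$ occurs once in $\bm y$. An edited row can spoil at most two others, so at most $3\varepsilon n$ rows are not intact.

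Call an intact row \emph{good} if $v_i$ does not have the label of $u_i$ and $\|Z_i-Z_j\|\ge n^{-1/d}/8$ for all $j\ne i$. Outside $\mathcal E$, no row is good. The distance condition fails with probability at most $4^{-d}\le1/16$. Under $E_0$, the law of the output does not depend on $N$, and distinct values have distinct labels for all large $N$. By (\ref{move}) and Fatou's lemma, for large $N$,
\begin{equation}\label{good}
E_0\,\#\{\mbox{good rows}\}\ge n/8 .
\end{equation}

If $\|z-z'\|\ge n^{-1/d}/8=\rho b$, then
\begin{equation}\label{gap}
P_{\xi,\vartheta}\big(|g(z)-x|\ge\rho/30\big)\ge\tfrac13\qquad\mbox{for each choice }x\in\{0,\,-g(z'),\,g(z')\}.
\end{equation}
The first two cases follow from $g\ge1/3$. In the third, $|g(z)-g(z')|=\frac23|\sin\phi\,\sin\phi'|$, where $\phi=\xi^T(z-z')/(2b)$, and $\phi'$ is uniform modulo $2\pi$ and independent of $\xi$. Condition on all coordinates of $\xi$ except one at which $|z-z'|$ is largest. Then $\phi$ is uniform on an interval of length $\Lambda\ge\rho$. The set $\{|\sin\phi|<\rho/10\}$ has measure at most $\pi\rho/10$ in each period of length $\pi$. Its probability is thus at most $(1+\pi/\Lambda)\rho/10<1/2$. Also $P(|\sin\phi'|\ge1/2)=2/3$, and (\ref{gap}) follows.

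\paragraph{Lower bound in (a).}
Set $A'=0$. Take $\rho=\max\{10^5\varepsilon,\,n^{-1/d}/8\}$ if $s\ge1$, and $\rho=1$ if $s<1$. For a vector $\bm x$ and a label $l$, put $a_{\bm x}(l)=\psi(x_i)g(Z_i)$ if $l$ occurs in $\bm x$ exactly once, at position $i$. Otherwise put $a_{\bm x}(l)=0$. Define
\[
V=\sum_l|a_{\bm u}(l)-a_{\bm v}(l)|,\qquad V_0=n\rho/1440\ge40\varepsilon n .
\]
The label of a good row $i$ contributes $|g(Z_i)-x|$ to $V$, where $x=0$ or $x=\pm g(Z_j)$ for some $j\ne i$. Under $E_0$, the choice among these options does not depend on $g$. By (\ref{good}) and (\ref{gap}), the number of good rows that contribute at least $\rho/30$ has mean at least $n/24$. This number is at most $n$, so it is at least $n/48$ with probability at least $1/48$. Thus
\begin{equation}\label{large}
E_0\,I(\mathcal E,\ V\ge V_0)\ge1/48 .
\end{equation}

Let $\sigma_l={\rm sign}\{a_{\bm u}(l)-a_{\bm v}(l)\}$ and $e_l=A\{a_{\bm u}(l)+a_{\bm v}(l)\}/2$. Put $\tau=\min\{n^{-1/2},1/(AV)\}$ and
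\[
\Psi=I(V\ge V_0)\ {\rm Im}\prod_l\big\{1+\im\,\tau\sigma_l(\omega_l-e_l)\big\}.
\]
Interchanging $\bm u$ and $\bm v$ conjugates the product, so $\Psi$ changes sign. At most $2n$ factors differ from one, and $|\omega_l-e_l|\le3/2$. Hence $|\Psi|\le e^{9/4}<10$. On $\mathcal E\cap\{V\ge V_0\}$, (\ref{posterior}) gives
\[
\bar\Psi={\rm Im}\prod_l(1+\im\,\tau f_l),\qquad f_l=\sigma_l\{Aa_{\bm X}(l)-e_l\}.
\]
We have $a_{\bm X}(l)=a_{\bm u}(l)$ unless $l$ is the old or new label of an edited entry. There are at most $2\varepsilon n\le V/20$ such exceptional labels. Each has $|f_l|\le2A$, and together they contribute at most $V/10$ to $V$. For every other label, $f_l=A|a_{\bm u}(l)-a_{\bm v}(l)|/2$.

The product has modulus at least one and argument $\Theta=\sum_l\arctan(\tau f_l)$. Since $\pi x/4\le\arctan x\le x$ on $[0,1]$,
\[
\frac{\tau AV}4\le\tau AV\Big(\frac\pi8\cdot\frac9{10}-\frac1{10}\Big)\le\Theta\le\tau AV\Big(\frac12+\frac1{10}\Big)\le\frac35 .
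\]
Therefore $\bar\Psi\ge\Theta/2\ge\frac18\min\{1,AV_0/\sqrt n\}$ on this event, while $\bar\Psi=0$ when $V<V_0$. Combine (\ref{witness}) with (\ref{large}) and let $N\to\infty$. Since $AV_0/\sqrt n\asymp n^{1/2-s/d}\rho^{1-s}$, the lower bound follows.

\paragraph{Lower bound in (b).}
Take $\rho=1$. Since $s+t\le d/2$, we can choose $A'\le a_0b^t$ so that $AA'=a_1/\sqrt n$, where $a_1=a_0^2\,8^{-s-t}\le1/4$. For $\bm x\in\{\bm u,\bm v\}$, let $K(\bm x)$ be the set of rows $i$ such that $x_i$ has a label occurring once in $\bm x$ and $y_i$ has a label occurring once in $\bm y$. Put
\[
F(\bm x)={\rm Im}\prod_{i\in K(\bm x)}\Big\{1+\frac{\im}{\sqrt n}\,\omega_{\iota(x_i)}\psi(x_i)\,\omega'_{\iota(y_i)}\psi(y_i)\Big\},\qquad\Psi=F(\bm u)-F(\bm v).
\]
Then $|\Psi|\le2\sqrt e$, and $\Psi$ depends neither on $\bm Z'$ nor on the order of the rows.

Work on $\mathcal E$. Let $g_X(x)=\psi(x)\psi(X_j)g(Z_j)$ if $x$ has the label of some $X_j$, and let $g_X(x)=0$ otherwise. Define $g_Y$ in the same way. The factors of $F(\bm x)$ involve distinct coordinates of $\omega$ and $\omega'$. By (\ref{posterior}), its conditional mean is
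\[
{\rm Im}\prod_{i\in K(\bm x)}\Big\{1+\frac{\im a_1}n\,g_X(x_i)g_Y(y_i)\Big\}=\sin\frac{a_1S(\bm x)}n+O(1/n),\qquad S(\bm x):=\sum_{i\in K(\bm x)}g_X(x_i)g_Y(y_i).
\]
Let $S_0=\sum_{i=1}^ng(Z_i)^2$. An intact row contributes $g(Z_i)^2$ to $S(\bm u)$, so $|S(\bm u)-S_0|\le6\varepsilon n$.

For the copy, put $\alpha_i=g_X(v_i)I\{i\in K(\bm v)\}$. Put $\alpha'_i=g_Y(y_i)$ if $y_i$ has a label occurring once in $\bm y$, and $\alpha_i'=0$ otherwise. No label is counted twice, so $\sum_i\alpha_i^2\le S_0$ and $\sum_i(\alpha_i')^2\le S_0$. Since $S(\bm v)=\sum_i\alpha_i\alpha_i'$,
\[
S_0-S(\bm v)\ge\frac12\sum_i(\alpha_i-\alpha_i')^2\ge0 .
\]
For a good row, $\alpha_i'=g(Z_i)$, and $\alpha_i$ is $0$ or $\pm g(Z_j)$ for some $j\ne i$. By (\ref{good}) and (\ref{gap}),
\[
E_0\big[I(\mathcal E)\{S_0-S(\bm v)\}\big]\ge\frac12\cdot\frac n{24}\cdot\frac1{900}=\frac n{43200}.
\]
The derivative of the sine lies in $[1/2,1]$ on $[-1/4,1/4]$. Hence
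\[
E_0[I(\mathcal E)\bar\Psi]\ge a_1\Big(\frac1{86400}-6\varepsilon\Big)-O(1/n)\ge10^{-5}a_1-O(1/n).
\]
Letting $N\to\infty$ in (\ref{witness}) completes the proof. \qed

\end{document}
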